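# The exact optimal equivariant prediction risk for high-dimensional linear models with independent-component predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** With Gaussian predictors of unknown covariance and $d/n\to\rho\in(0,1)$, a James-Stein multiple of least squares is asymptotically the best linearly equivariant estimator for out-of-sample prediction (Dicker, 2013). We determine the optimal equivariant risk when the predictors are an unknown linear transformation of i.i.d. non-Gaussian components, for a class of laws containing all symmetric finite Gaussian mixtures. For all but countably many $\rho$, the risk converges to that of a Gaussian model in which a noisy copy of the standardized design is also observed. The noise level solves a scalar variational problem, and the resulting formula interpolates between James-Stein and ridge regression with known covariance. Every non-Gaussian law in the class has a threshold $\rho_c\in(0,1)$, independent of the signal-to-noise ratio. James-Stein is optimal above it and strictly suboptimal below it, and the optimal risk jumps there. For binary components, the ridge risk is attained equivariantly at every $\rho<1$.

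**AMS subject classifications:** Primary 62J07; secondary 62C20, 60B20.

**Keywords and phrases:** Equivariance, James-Stein estimator, out-of-sample prediction, phase transition, ridge regression, universality.

## 1. Introduction

Suppose that $n$ outcomes and $d$ predictors are related by
$$y=X\beta+\epsilon, \tag{1}$$
where the rows of $X$ are i.i.d. with unknown covariance $\Sigma$. When the basis in which the predictors were recorded has no special meaning, it is natural to require that an estimator commute with changes of basis.

Dicker (2013) studied such estimators for Gaussian predictors. He showed that they cannot improve on the zero estimator when $d\ge n$, and that a James-Stein estimator is asymptotically optimal when $d/n\to\rho<1$. If $\Sigma$ is known, ridge regression does strictly better and is asymptotically minimax (Dicker, 2016).

Section 6.1 of Dicker (2013) suggests that many of these asymptotic results should survive without normality, citing experiments with binary predictors. Risk formulas for particular estimators do survive (Dobriban and Wager, 2018; Mourtada, 2022). Optimality is a different question. An equivariant estimator sees the design only through its column space. For Gaussian predictors this space is uniformly distributed and uninformative. For other predictors it may reveal their independent components, and hence $\Sigma$.

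We settle the optimality question for the model $x_i=\Xi z_i$, where $\Xi$ is unknown and $z_i$ has i.i.d. entries satisfying a regularity condition. The results are of three kinds.

1. *An exact risk formula.* Theorem 1 gives the limiting optimal risk over all equivariant estimators. The law of the components enters through a single number.
2. *A threshold for James-Stein optimality.* By Theorem 2, the Gaussian optimality theorem remains true above a critical aspect ratio and fails below it. Both regimes occur for every non-Gaussian law in the class.
3. *A comparison with ridge regression.* For binary predictors the optimality theorem fails at every $\rho<1$, because the known-covariance ridge risk is attainable (Proposition 3).

Identifiability of non-Gaussian components is classical (Comon, 1994), and Auddy and Yuan (2023) give rates in growing dimension. The closest work on transitions of this kind is Barbier et al. (2024), on extensive-rank matrix denoising. They prove that Gaussian universality can fail, and use simulations and mean-field arguments to predict a transition between a universal and a non-universal phase.

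One step of our proof is an entropy formula of the extensive-rank type (Proposition A1). The entropy of the design does not by itself give the prediction risk. The loss involves the unknown $\Sigma$, so the optimal rule solves a matrix equation whose coefficients are posterior moments. We recover its risk from the entropy of a model enlarged by artificial outcomes and test points, and then solve the resulting Gaussian decision problem.

Section 2 describes the setting, and Section 3 reduces the problem to linear rules. Section 4 states the risk formula. Section 5 compares it with James-Stein and ridge regression, and Section 6 discusses its limits. Proofs are in the Appendices.

## 2. Notation and the statistical setting

In (1), let $X=Z\Xi^T$, where $\Xi\in GL(d)$ is unknown and $Z$ has i.i.d. entries with law $\mu$. Thus $\Sigma=\Xi\Xi^T$. The error $\epsilon\sim N(0,\sigma^2I)$ is independent of $Z$. Except in Proposition 3(b), we assume the following.

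**Condition A.** The law $\mu$ has variance one and an even density $e^{-V}$ with $V\in C^1$. For some $c,C>0$, we have $cx\le V'(x)\le Cx$ for all large $x$.

Every symmetric finite Gaussian mixture with variance one qualifies. Let $\mathcal I=\int (V')^2d\mu\in[1,\infty)$ be the Fisher information of $\mu$.

Following Dicker (2013), an estimator is *LiSc* if $\hat\beta(y,XT^{-1})=T\hat\beta(y,X)$ for all $T\in GL(d)$, and $\hat\beta(ty,tX)=\hat\beta(y,X)$ for all $t>0$. Fix a signal-to-noise ratio $\eta^2>0$. The optimal equivariant risk is
$$r_\mu=\inf_{\hat\beta\ \mathrm{LiSc}}\ \sup_{\beta^T\Sigma\beta=\eta^2\sigma^2}\ \sigma^{-2}E(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta).$$
The supremum is over $(\Xi,\beta,\sigma)$, and estimators may depend on $\mu$ and $\eta$. Limits are taken as $d,n\to\infty$ with $d/n\to\rho\in(0,1)$. The James-Stein and ridge benchmarks are
$$R_{js}(\rho)=\frac{\eta^2\rho}{\eta^2(1-\rho)+\rho},\qquad R_r(\rho)=\frac{\eta^2(\rho-1)-\rho+\sqrt{\{\eta^2(\rho-1)-\rho\}^2+4\eta^2\rho^2}}{2\rho},$$
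and $R_r<R_{js}$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $Z^+$ for the pseudoinverse. Differential entropy is $H$, mutual information is $\mathsf I$, and $\mathrm{mmse}(T|\mathcal F)=E\|T-E(T|\mathcal F)\|^2$.

## 3. Equivariance

The risk of a LiSc estimator depends on the parameters only through $b=\Xi^T\beta/\sigma$. We may therefore take $X=Z$, $\sigma=1$ and $\beta=b$, with $\|b\|=\eta$. The fitted vector $Z\hat\beta$ is a function of $y$ and the projection $P=ZZ^+$.

A *linear rule* is a LiSc estimator $X^+Ly$, where the $n\times n$ matrix $L$ is a function of $P$. Signed permutations of the columns preserve both $P$ and the law of $Z$. Hence its risk is constant on the sphere $\|b\|=\eta$, and equals $EQ(L,Z)$, where
$$Q(L,Z)=\frac{\eta^2}{d}\|Z^+LZ-I\|^2+\|Z^+L\|^2 .$$
For data $\mathcal F$ that include $P$, let $q(\mathcal F)$ be the infimum of $EQ(L,Z)$ over $\mathcal F$-measurable $L$. Write $q_n^\mu=q(P)$.

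**Proposition 1.** *For every $\varepsilon>0$,*
$$q^\mu_{n+\lceil\varepsilon d\rceil}-o(1)\le r_\mu\le q^\mu_n .$$

Thus nonlinearity in $y$ is worth no more than a vanishing fraction of the sample.

## 4. The optimal risk

### 4.1. A Gaussian model with side information

In this subsection, let $Z$ be standard Gaussian. Suppose that, besides $P$, we observe
$$M=\sqrt s\,Z+W,$$
where $W$ is an independent standard Gaussian matrix. Write $q_n^s=q(P,M)$.

The limits in this model are conveniently expressed in free probability, with trace $\tau$ and norm $\|\cdot\|_2$. Let $\mathbf a\ge0$ be such that $\mathbf a^2$ has the Marčenko-Pastur law with ratio $\rho$ and mean one. Let $\mathbf c$ be a standard circular element, $*$-free from $\mathbf a$. Put $\mathbf m=\sqrt s\,\mathbf a+\sqrt\rho\,\mathbf c$, and let $\nu$ be the law of $\mathbf{mm}^*$. Define
$$R(\rho,s)=\inf_{\ell}\Big\{\eta^2\big\|\mathbf a^{-1}\ell(\mathbf{mm}^*)\mathbf a-1\big\|_2^2+\rho\big\|\mathbf a^{-1}\ell(\mathbf{mm}^*)\big\|_2^2\Big\}, \tag{2}$$
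$$\Phi(\rho,s)=\frac12\log(1+s)-\frac\rho2\Big\{\frac12+\iint\log\frac{|x-x'|}{\rho}\,d\nu(x)\,d\nu(x')\Big\}. \tag{3}$$
The infimum is over real polynomials. Equivalently, (2) is a strongly convex quadratic problem on $L^2(\nu)$.

**Proposition 2.** *Let $s_n\to s\in[0,\infty)$.*

*(a) $q_n^{s_n}\to R(\rho,s)$.*

*(b) $\mathsf I(P;M)/(nd)\to\Phi(\rho,s)$.*

*(c) $R$ and $\Phi$ are continuous, and $R$ is nonincreasing in $s$. Moreover, $R(\rho,0)=R_{js}(\rho)$, $R(\rho,s)<R_{js}(\rho)$ for $s>0$, and $R(\rho,s)\to R_r(\rho)$ as $s\to\infty$.*

Formulas like (3) are known in rotationally invariant matrix denoising (Maillard et al., 2022). We include a short proof.

### 4.2. Non-Gaussian predictors

Let $i_\mu(a)=\mathsf I(z;\sqrt a\,z+w)$, for independent scalars $z\sim\mu$ and $w\sim N(0,1)$. Define the continuous nondecreasing function
$$\theta(s)=\sup_{a\ge0}\Big\{i_\mu(a)-\frac12\log\Big(1+\frac a{1+s}\Big)\Big\},$$
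which vanishes at $s=0$. Let $s_-(\rho)$ and $s_+(\rho)$ be the smallest and largest maximizers in
$$\Psi(\rho)=\max_{0\le s\le\mathcal I}\{\Phi(\rho,s)-\theta(s)\}. \tag{4}$$

**Theorem 1.** *For every $\rho\in(0,1)$,*
$$R\{\rho,s_+(\rho)\}\le\liminf r_\mu\le\limsup r_\mu\le R\{\rho,s_-(\rho)\}.$$
*For all but countably many $\rho$, the maximizer $s_*(\rho)$ in (4) is unique. Whenever it is unique,*
$$r_\mu\longrightarrow R\{\rho,s_*(\rho)\},$$
*and linear rules attain the limit.*

For prediction, then, non-Gaussianity is worth exactly a noisy view of the standardized design at signal-to-noise ratio $s_*$. This number does not depend on $\eta$.

## 5. Comparative analysis

### 5.1. The James-Stein estimator

The oracle James-Stein estimator multiplies least squares by $\eta^2/\{\eta^2+d/(n-d-1)\}$. Its risk tends to $R_{js}(\rho)$ under Condition A. Define
$$\rho_c=\sup\{\rho\in(0,1):\Psi(\rho)>0\}.$$

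**Theorem 2.** *If $\mu$ is not Gaussian, then $0<\rho_c<1$, and the following hold.*

*(a) If $\rho>\rho_c$, then $r_\mu\to R_{js}(\rho)$. Thus James-Stein is asymptotically optimal among LiSc estimators.*

*(b) If $\rho<\rho_c$, then $R_{js}(\rho)-\limsup r_\mu>0$. This gap stays bounded away from zero as $\rho\uparrow\rho_c$.*

*(c) With $D(\mu)$ denoting the relative entropy of $\mu$ from $N(0,1)$,*
$$\Psi(\rho)\ge D(\mu)-\frac\rho2\log\Big(1+\frac{\mathcal I-1}{\rho}\Big). \tag{5}$$

### 5.2. Ridge regression and binary predictors

Ridge regression with penalty matrix proportional to $\Sigma$ is not available when $\Sigma$ is unknown. Sufficiently discrete predictors remove this obstacle.

**Proposition 3.** *Fix $\rho\in(0,1)$, and let $\zeta$ be a random sign.*

*(a) If $\mu$ is the law of $\sqrt{1-\kappa}\,\zeta+\sqrt\kappa\,w$, with $w\sim N(0,1)$ independent, then both bounds in Theorem 1 tend to $R_r(\rho)$ as $\kappa\to0$.*

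*(b) If $\mu$ is the law of $\zeta$, then $\limsup r_\mu\le R_r(\rho)$.*

## 6. Discussion

### 6.1. Distributional assumptions

Theorem 2 separates universality of an estimator's risk from universality of its optimality. Within Condition A, the first holds for James-Stein at every $\rho$. The second holds at every $\rho$ only for Gaussian predictors.

We have not treated skewed or heavy-tailed components. At aspect ratios where (4) has several maximizers, we obtain only the bounds in Theorem 1.

### 6.2. Practical implications

Above $\rho_c$, no equivariant method improves asymptotically on James-Stein, even with unlimited computation and knowledge of $\mu$. Below $\rho_c$, the optimal rule uses posterior expectations given the column space. We do not give an efficient way to compute them. Whether a polynomial-time equivariant rule can beat James-Stein in that range is left open.

## Appendix A

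### Conventions

Constants $c,C$ may depend on $\mu,\eta,\rho$. Further dependence is shown by subscripts or stated. The entropy of a vector in a known subspace is computed in that subspace. A random variable $\xi$ is *negligible for $\vartheta$ given $\mathcal F$* if $\mathsf I(\xi;\vartheta|\mathcal F)=o(d^2)$.

Suppose $Z$ has between $n-1$ and $4n$ rows, and independent entries of law $\mu$ or $N(0,1)$. Then
$$\Pr(\|Z\|_{op}\ge t\sqrt n)+\Pr(\|Z^+\|_{op}\ge t/\sqrt n)\le t^{-cn},\qquad t\ge C. \tag{6}$$
The first term is at most $e^{-ct^2n}$ by sub-Gaussianity. For the second, unit linear combinations of the entries have bounded densities (Rudelson and Vershynin, 2015). A net argument therefore bounds it by $(3Kt)^d(C/t)^{n-1}+e^{-cK^2n}$. Take $K$ to be a small power of $t$.

We may therefore condition on the relevant normalized operator norms being bounded. By Cauchy-Schwarz and (6), this changes the mean squared errors below by $o(1)$, and the entropy of one row by $O(1)$. We do so without further comment. Poincaré inequalities are always applied to the unconditioned law.

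Put $A=\sqrt n\,(Z^+)^T$, $\Omega=AA^T$ and $\lambda=d/(n\eta^2)$. In minimizing $Q$, we may assume $L=PLP$, and then
$$Q(L,Z)=\eta^2\{1+d^{-1}\langle L,\mathcal KL-2P\rangle\},\qquad \mathcal KL=\Omega L(\Omega^++\lambda P). \tag{7}$$
After conditioning, $\mathcal K$ is self-adjoint with spectrum in $[c,C]$. The optimal rule is $L=E(\mathcal K|\mathcal F)^{-1}P$, and $\|L\|^2\le Cd$. In particular, conditioning also changes $q(\mathcal F)$ by only $o(1)$.

### An entropy identity

Let $k\le d$, and let $B$ be a $d\times k$ matrix with i.i.d. $N(0,\eta^2/d)$ entries. An *array* consists of independent rows $z_i\in\mathbb R^d$, independent of $B$, with the following attributes.

* A row of *type $\mu$* has i.i.d. entries of law $\mu$.
* A row of *type $s\in[0,\mathcal I]$* is standard Gaussian and has a *label* $m_i=\sqrt s\,z_i+w_i$.
* Each row has a *gain* $\gamma_i\in[0,1]$ and an outcome $\sqrt{\gamma_i}\,B^Tz_i+e_i\in\mathbb R^k$.

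All noises are independent and standard Gaussian. We couple the labels so that larger $s$ gives a larger $\sigma$-field.

The data $\mathcal F$ consist of the projection $P$ onto the column space, the labels $M$ and the outcomes $Y$. The *entropy of the array* is $\mathcal H=H(P,Y|M)$, where the reference measure for $P$ is the uniform probability measure.

Append a row $z$, with label $m$, to an array $Z$ with $N$ rows. Given $P$, the new column space is equivalent to $x=\sqrt N(Z^+)^Tz$. Under the uniform measure, realized by Gaussian rows, $x$ has the multivariate $t$ density $c_N(1+\|x\|^2/N)^{-(N+1)/2}$, with $\log c_N=O(d)$. Let $\chi$ consist of $x$ and the new outcome. By the chain rule, $\mathcal H$ increases by
$$H(\chi|m,\mathcal F)+\log c_N-\tfrac{N+1}{2}E\log\{1+z^T(Z^TZ)^{-1}z\}. \tag{8}$$
For $n-1\le N\le4n$, this is $O(d)$ by (6). The quadratic form has expected conditional variance $O(1/d)$. So changing the type of the row changes the last term by only $O(\sqrt d)$.

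We also need a monotonicity property. Raising the type of a row from $s$ to $s'$ lowers $\mathcal H$ by
$$\mathsf I(m_{s'};\chi,\mathcal F\,|\,m_s), \tag{9}$$
where $\mathcal F$ denotes the data of the other rows. This amount can only grow when other types are raised or further rows are appended.

Now take $n$ *main* rows of gain one, and $k$ *test* rows of type $0$ and gain $\gamma$. Write $\mathcal H_\mu(\gamma)$ or $\mathcal H_s(\gamma)$ for the entropy when all main rows have type $\mu$ or type $s$.

**Proposition A1.** *Uniformly in $k\le d$ and $\gamma\in[0,1]$,*
$$\mathcal H_\mu(\gamma)=\min_{0\le s\le\mathcal I}\{\mathcal H_s(\gamma)+nd\,\theta(s)\}+o(d^2).$$

*Proof.* Append $j$ *auxiliary* rows, of type $\mathcal I$ and gain one. Then replace the main rows by Gaussian rows one at a time. At step $i$, choose the type $s_i(j)$ to be the largest minimizer of the resulting entropy plus $d\theta(s)$. By (9) and induction on $i$, $s_i(j)$ is nondecreasing in $j$.

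Let $\mathcal F_i(j)$ be the data at step $i$, with row $i$ removed. Let $Z_0$ consist of the other $n-1$ main rows, and put
$$A_*=\begin{pmatrix}\sqrt n\,(Z_0^+)^T\\ B^T\end{pmatrix},\qquad T=(A_*,A_*A_*^T). \tag{10}$$
Call this array *$\Lambda$-regular* if, for every $K\ge1$, appending $K$ more auxiliary rows lowers the mmse of $T$ by at most $\Lambda K$.

The law of $T$ does not depend on $j$. The sequence $e_i(j)=\mathrm{mmse}\{T|\mathcal F_i(j)\}$ is nonincreasing and at most $Cd$. If the array is irregular at $j$, then $e_i(j)-e_i(j+K)>\Lambda K$ for some $K$. Covering the irregular values greedily by disjoint intervals $[j,j+K)$ shows that there are at most $Cd/\Lambda$ of them. Hence, for some $j\le\varepsilon d$, at most $Cn/(\varepsilon\Lambda)$ steps are irregular.

At a regular step, Lemma B8 shows that the old entropy equals the new entropy plus $d\theta(s_i)+o(d)$. At an irregular step the discrepancy is $O(d)$, by (8). Sum over the steps and remove the auxiliary rows. This gives
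$$\mathcal H_\mu(\gamma)=\mathcal H(s_1,\dots,s_n)+d\sum_i\theta(s_i)+O\{\varepsilon d^2+d^2/(\varepsilon\Lambda)\}+o(d^2).$$

By (9), the function $\mathcal H(s_1,\dots,s_n)+d\sum_i\theta(s_i)$ is submodular. Its minimizers are therefore closed under coordinatewise maxima (Topkis, 1978). They are also closed under permutations, so some minimizer has equal coordinates. Letting $d\to\infty$, then $\Lambda\to\infty$, then $\varepsilon\to0$ proves "$\ge$".

For "$\le$", repeat the argument with $s_i(j)=s$ fixed. At each regular step, the old entropy is now at most the new entropy plus $d\theta(s)+o(d)$. ∎

### Proofs of the main results

*Proof of Proposition 1.* The upper bound was explained in Section 3. For the lower bound, draw $b$ uniformly from the sphere of radius $\eta$, and let $g\sim N(0,I)$ be independent. The average risk of a LiSc estimator is $E(g^T\hat\beta-g^Tb)^2$. Here $g^T\hat\beta=\langle Ag,Z\hat\beta\rangle/\sqrt n$ is a function of $(P,Ag,y)$. Apply Lemma B3 with $\gamma=0$. ∎

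*Proof of Proposition 2.* Let $U$ be a uniformly random orthonormal basis of the range of $P$. The matrix $\Gamma=U^TZ/\sqrt n$ is independent of $U$, and its law is invariant under left and right multiplication by orthogonal matrices. The relevant part of $M$ is
$$M_0=U^TM/\sqrt n=\sqrt{s_n}\,\Gamma+W_0/\sqrt n,$$
with $W_0$ standard Gaussian. We work in the coordinates given by $U$. By asymptotic freeness (Anderson et al., 2010), $(\Gamma\Gamma^T,M_0M_0^T)$ converges in joint moments, in probability, to $(\mathbf a^2,\mathbf{mm}^*)$.

(a) The rules $\ell(M_0M_0^T)$ give $\limsup q_n^{s_n}\le R(\rho,s)$. For the lower bound, we show that the optimal rule $L$ is close to a step function of $M_0M_0^T$.

By equivariance, it suffices to study $L$ at $M_0=\mathrm{diag}(\varsigma_i)$. Sign changes show that $L=\mathrm{diag}(l_i)$, and $E(\mathcal KL|M_0)=I$. In the integral defining this posterior mean, substitute $\Gamma\mapsto O\Gamma O^T$, where $O$ rotates coordinates $i$ and $j$. The prior is invariant, $\mathcal KL$ becomes $O\mathcal K(O^TLO)O^T$, and the likelihood changes only through $\exp(n\sqrt{s_n}\langle M_0,\Gamma\rangle)$. Differentiate at angle zero. With $F$ the matrix having ones at $(i,j)$ and $(j,i)$ and zeros elsewhere,
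$$(l_i-l_j)E(\mathcal KF|M_0)+n\sqrt{s_n}\,(\varsigma_i-\varsigma_j)E\{\langle F,\Gamma\rangle\mathcal KL\,|M_0\}=0 .$$
Take the inner product with $F$, use $\langle F,\mathcal KF\rangle\ge c$, and sum using Cauchy-Schwarz:
$$\sum_{i\ne j}\frac{|l_i-l_j|}{|\varsigma_i-\varsigma_j|}\le Cn\,E(\|\Gamma\|\,\|\mathcal KL\|\,|M_0)\le Cd^2. \tag{11}$$

Outside an exponentially unlikely event, all $\varsigma_i\le C$. Partition $[0,C]$ into intervals of length $2^{-p}$, and obtain $L_p$ by averaging the $l_i$ within each interval. Intervals holding fewer than $\varepsilon2^{-p}d$ points contribute at most $C\sqrt\varepsilon\,d$ to the trace norm of $L-L_p$. The others contribute at most
$$\frac{2^p}{\varepsilon d}\sum_{|\varsigma_i-\varsigma_j|\le2^{-p}}|l_i-l_j| .$$
By (11), the sum of these quantities over $p\ge1$ is at most $Cd/\varepsilon$. So for some $p\le p_0$, the trace norm is at most $C\{\sqrt\varepsilon+1/(\varepsilon p_0)\}d$.

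Choose a polynomial $\ell_0$ within $\delta^2$ of the infimum in (2). Put $L_0=\ell_0(M_0M_0^T)$ and $T_0=\mathcal KL_0-I$, and let $\mathbf t$ be the free limit of $T_0$. Near-optimality gives
$$|\mathrm{Re}\,\tau\{\varphi(\mathbf{mm}^*)\mathbf t\}|\le C\delta\|\varphi\|_{L^2(\nu)}$$
for every real $\varphi\in L^2(\nu)$. By convexity,
$$Q(L,Z)\ge Q(L_0,Z)+2\eta^2d^{-1}\langle T_0,L-L_0\rangle .$$
Since $\|T_0\|_{op}\le C_\delta$, replacing $L$ by $L_p$ in the last term costs arbitrarily little when $\varepsilon$ is small and $p_0$ is large. Only finitely many spectral projections then occur. Their normalized inner products with $T_0$ converge, because $\nu$ has no atoms, as noted in (b). Also $\|L_p\|^2\le Cd$ and $\|\ell_0\|_{L^2(\nu)}\le C$. Hence $\liminf q_n^{s_n}\ge R(\rho,s)-C\delta$.

(b) By the chain rule,
$$\mathsf I(P;M)=\tfrac{nd}2\log(1+s_n)-\{H(M_0)-H(W_0/\sqrt n)\}. \tag{12}$$
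A bi-orthogonally invariant square matrix with randomly ordered singular values $\varsigma$ has entropy
$$h_d+H(\varsigma)+E\sum_{i<j}\log|\varsigma_i^2-\varsigma_j^2|,$$
where $h_d$ depends only on $d$. Since $H(\varsigma)\le Cd$, upper semicontinuity of logarithmic energy gives
$$\limsup d^{-2}\{H(M_0)-h_d\}\le\tfrac12\iint\log|x-x'|\,d\nu\,d\nu .$$

The symmetrized law of $|\mathbf m|$ is a free convolution with a semicircle law (Haagerup and Larsen, 2000). Its density is therefore at most $1/(\pi\sqrt\rho)$ (Biane, 1997). Form $M_0'$ by replacing the singular values of $M_0$, in order, by an i.i.d. sample from the law of $|\mathbf m|$. Its entropy attains the preceding bound, and $E\|M_0-M_0'\|^2=o(d)$.

The density $f$ of $M_0$ satisfies $\|\nabla\log f(x)\|\le Cn(\|x\|+\sqrt d)$ (Polyanskiy and Wu, 2016, Proposition 2). Therefore
$$H(M_0')\le-E\log f(M_0')\le H(M_0)+o(d^2),$$
so the bound is the limit. At $s=0$, the logarithmic energy is $\log\rho-1/2$. Substituting in (12) gives (3).

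(c) Continuity follows because (a) and (b) hold along every convergent sequence of parameters. Monotonicity holds before the limit.

The best constant $\ell$ in (2) has value $R_{js}$. The gradient there is a positive multiple of $\mathbf a^{-2}-(1-\rho)^{-1}$. At $s=0$, freeness makes this orthogonal to every function of $\mathbf{mm}^*$. For $s>0$, its inner product with $\mathbf{mm}^*$ is $-s\rho/(1-\rho)\ne0$, so the constant is not optimal.

Finally, the unrestricted minimizer of the objective in (2) is $\mathbf a^2(\mathbf a^2+\rho/\eta^2)^{-1}$. Its value is $\rho\,\tau\{(\mathbf a^2+\rho/\eta^2)^{-1}\}=R_r$. Since $\mathbf{mm}^*/s\to\mathbf a^2$ in norm, polynomials approach this value as $s\to\infty$. ∎

*Proof of Theorem 1.* Choose $k=o(d)$ so that the error in Proposition A1 is $o(k^2)$. Fix $\gamma>0$, and let $G$ be the matrix of test rows. For main rows of type $\bullet\in\{\mu,s\}$, put
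$$F_\bullet=\frac{2\{\mathcal H_\bullet(\gamma)-\mathcal H_\bullet(0)\}}{\gamma k^2}=\frac{2}{\gamma k^2}\,\mathsf I(GB;Y_{\rm test}\,|\,P,M,Y_{\rm main}).$$
We claim that, for every $\varepsilon>0$,
$$q^\bullet_{n+\lceil\varepsilon d\rceil}-C\gamma-o(1)\le F_\bullet\le q_n^\bullet . \tag{13}$$

By the I-MMSE identity (Guo et al., 2005), $F_\bullet\le k^{-2}\mathrm{mmse}(GB|P,M,Y_{\rm main})$. Applying a linear rule to each column of $Y_{\rm main}$ predicts each entry of $GB$ with mean squared error $EQ(L,Z)$. This proves the upper bound.

For the lower bound, let $g$ be the first test row and $b$ the first column of $B$. Let $\mathcal D$ be all the data except the corresponding entry $\sqrt\gamma\,g^Tb+e$ of $Y_{\rm test}$. The chain rule, exchangeability and the fact that conditioning reduces entropy give
$$F_\bullet\ge\frac2\gamma\,\mathsf I(g^Tb;\sqrt\gamma\,g^Tb+e\,|\,\mathcal D)\ge\mathrm{mmse}(g^Tb|\mathcal D)-C\gamma .$$
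The last step uses the bound $E(g^Tb)^4\le C$ on the absolute derivative of the scalar mmse.

The data $\mathcal D$ have the form in Lemma B3, where $B_1$ and $G_1$ are the remaining columns of $B$ and rows of $G$. The variable $\xi$ consists of $AG_1^T$ and the outcomes involving neither $g$ nor $b$. Its information about $Z$ is $O(kd)$, so it is negligible. Lemma B3 now proves (13).

Let $s_0$ and $s_\gamma$ be minimizers in Proposition A1 at gains $0$ and $\gamma$. Subtracting the two identities gives
$$F_{s_\gamma}-o(1)\le F_\mu\le F_{s_0}+o(1).$$
At either gain, $\mathcal H_s=-nd\,\Phi(\rho,s)+o(d^2)$ uniformly in $s$. This follows from (8), Proposition 2(b) and $k=o(d)$. Hence all limit points of $s_0$ and $s_\gamma$ maximize (4).

Combine these facts with (13) and Proposition 2. Let $\gamma\to0$, and let $\varepsilon\to0$ on the Gaussian side. We obtain, for every $\varepsilon>0$,
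$$\liminf q_n^\mu\ge R\{\rho,s_+(\rho)\},\qquad \limsup q^\mu_{n+\lceil\varepsilon d\rceil}\le R\{\rho,s_-(\rho)\}.$$
Apply the first inequality at sample size $n+\lceil\varepsilon d\rceil$, and the second at $n-\lceil\varepsilon d\rceil$. As $\varepsilon\to0$, limit points of the corresponding maximizers are maximizers at $\rho$. Proposition 1 gives the stated bounds, with the upper bound attained by linear rules.

By Lemma B9(a), $\rho'<\rho$ implies $s_-(\rho')\ge s_+(\rho)$. The open intervals $(s_-(\rho),s_+(\rho))$ are therefore disjoint, and only countably many are nonempty. ∎

*Proof of Theorem 2.* The limiting James-Stein risk follows from the Marčenko-Pastur law and (6).

The van Trees inequality gives $2i_\mu'(a)\ge(\mathcal I+a)^{-1}$. So the supremum defining $\theta(\mathcal I-1)$ is the limit as $a\to\infty$, which is $\frac12\log\mathcal I-D(\mu)$. Bounding $H(M_0)$ in (12) by the Gaussian entropy gives
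$$\Phi(\rho,s)\ge\tfrac12\log(1+s)-\tfrac\rho2\log(1+s/\rho).$$
This proves (5). Since $D(\mu)>0$, it follows that $\rho_c>0$.

As $a\to0$, $i_\mu(a)=\frac12\log(1+a)+o(a^2)$. Taking $a=Ks$ shows that $\liminf_{s\to0}\theta(s)/s^2\ge K/2$ for every $K$. By Lemma B9(b), there is $s_1\in(0,1)$ such that
$$\Phi(\rho,s)<\theta(s)\qquad\text{for }0<s\le s_1,\ \rho\ge\rho_c/2. \tag{14}$$
Both functions are nondecreasing in $s$. By Lemma B9(c), $\Phi(\rho,\mathcal I)<\theta(s_1)$ for $\rho$ near one. Thus $\rho_c<1$.

For $s>0$, $\Phi(\rho,s)$ is strictly decreasing in $\rho$, by Lemma B9(a). Hence $s_+(\rho)=0$ when $\rho>\rho_c$, and $s_-(\rho)>0$ when $\rho<\rho_c$. Theorem 1 and Proposition 2(c) give (a) and the first claim of (b). By (14), the gap just below $\rho_c$ is at least $R_{js}(\rho)-R(\rho,s_1)$. This is continuous and positive at $\rho_c$. ∎

*Proof of Proposition 3.* (a) Here $\mathcal I\le1/\kappa$ and $D(\mu)\ge\frac12\log(1/\kappa)-\log2$. By (5), $\Psi(\rho)\to\infty$. Since $\Phi(\rho,s)-\theta(s)\le\frac12\log(1+s)$, we get $s_-\to\infty$. Apply Proposition 2(c).

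(b) Odlyzko (1988) proved that if $d\le n-10n/\log n$, then with probability tending to one the span of $d$ random sign vectors contains no sign vectors other than them and their negatives. Also, $Z$ has rank $d$ with probability at least $1-d2^{d-n}$.

Suppose the column space has dimension $d$ and contains exactly $2d$ sign vectors $v$. Put $K=\frac12\sum_v vv^T$, which equals $ZZ^T$, and $L=K(K+dI/\eta^2)^{-1}$. Otherwise put $L=0$. This linear rule has risk at most
$$E\,\mathrm{tr}(Z^TZ+dI/\eta^2)^{-1}+o(1)=R_r(\rho)+o(1).\qquad∎$$

## Appendix B

The first two lemmas exchange negligible information for a few additional rows. They use ideas from information bounds on selection bias (Russo and Zou, 2016), the pinning lemma (Montanari, 2008), and unbiased estimation of covariance moments (Kong and Valiant, 2017).

**Lemma B1.** *Let $\ell(a,\vartheta)$ be a uniformly bounded loss. Let the action $\xi$ be negligible for $\vartheta$ given $\mathcal F$, and conditionally independent of further data $\chi$ given $(\vartheta,\mathcal F)$. Suppose $(\mathcal F,\chi)$ determines estimates $\hat\ell(a)$ and an event $\mathcal E$ of probability $1-o(1)$ such that, for every $a$,*
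$$\Pr\{\mathcal E,\ |\hat\ell(a)-\ell(a,\vartheta)|>\delta\mid\vartheta,\mathcal F\}\le Ce^{-cd^2}.$$
*Then some randomized action $\xi'$ based on $(\mathcal F,\chi)$ satisfies $E\ell(\xi',\vartheta)\le E\ell(\xi,\vartheta)+2\delta+o(1)$.*

*Proof.* Truncate $\hat\ell$ so that it is bounded. Draw $\xi'$ from the conditional law of $\xi$ given $(\mathcal F,\chi)$, so that $E\hat\ell(\xi')=E\hat\ell(\xi)$. We have
$$\mathsf I(\xi';\vartheta,\chi|\mathcal F)=\mathsf I(\xi;\chi|\mathcal F)\le\mathsf I(\xi;\vartheta,\chi|\mathcal F)=\mathsf I(\xi;\vartheta|\mathcal F)=o(d^2).$$
Use $\mathbb P(\mathcal B)\le\{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\}/\log\{1/\mathbb Q(\mathcal B)\}$, where $\mathbb Q$ makes the action independent of $(\vartheta,\chi)$ given $\mathcal F$. It shows that, with probability tending to one, $\hat\ell$ is within $\delta$ of $\ell$ at both $\xi$ and $\xi'$. ∎

**Lemma B2.** *(a) Let $\mathcal F$ be $P$ for a design of type $\bullet=\mu$, or $(P,M)$ for a design of type $\bullet=s$. If $\xi$ is negligible for $Z$ given $\mathcal F$, then $q(\mathcal F,\xi)\ge q^\bullet_{n+\lceil\varepsilon d\rceil}-o(1)$ for every $\varepsilon>0$.*

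*(b) For $\Lambda$-regular arrays with $\Lambda$ fixed, and $\xi$ negligible for $A_*$ given $\mathcal F$,*
$$E\|E(T|\mathcal F,\xi)-E(T|\mathcal F)\|^2=o(d).$$

*Proof.* Let $\hat C$ be the sample second-moment matrix of at least $\varepsilon d$ i.i.d. vectors, each a bounded linear image of $O(d)$ independent centered sub-Gaussian variables. Then $\|\hat C\|_{op}\le C_\varepsilon$ with probability tending to one. For a fixed matrix $a$ of bounded operator norm, the Hanson-Wright inequality (Rudelson and Vershynin, 2013) gives
$$\Pr(|\langle a,\hat C-E\hat C\rangle|>\delta d)\le2e^{-c_{\delta,\varepsilon}d^2}. \tag{15}$$

(a) In the optimal rule $E(\mathcal K|\mathcal F,\xi)^{-1}P$, approximate the inverse by a polynomial. The resulting rule is within $\delta$ of optimal. Its operator norm is at most $C_\delta$, because $\|\mathcal KL\|_{op}\le C\|L\|_{op}$.

For such rules, replace $\Omega^++\lambda P$ in (7) by a polynomial in $\Omega$, with error at most $\delta$ in $Q$. Each additional row $z$ reveals $Az$, whose covariance given $Z$ is $\Omega$. Split these rows into finitely many batches, and replace the factors $\Omega$ in each monomial by sample covariances from distinct batches.

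Let $\mathcal E$ be the event that all these sample covariances have bounded operator norm. Applying (15) to one batch at a time verifies the hypothesis of Lemma B1, with tolerance $2\delta$. The rule supplied by that lemma is a linear rule for the larger sample that ignores the additional outcomes. Randomization can be removed by convexity. Let $\delta\to0$.

(b) Auxiliary rows reveal $A_*z+(0,e)$ and $\sqrt{\mathcal I}z+w$. Their sample second moments give an unbiased estimate of $T$ satisfying (15). Apply Lemma B1 to the loss $(\|a\|^2-2\langle a,T\rangle)/d$ and the action $E(T|\mathcal F,\xi)$, using $\lceil\varepsilon d\rceil$ rows. By regularity,
$$\mathrm{mmse}(T|\mathcal F,\xi)\ge\mathrm{mmse}(T|\mathcal F)-\Lambda\varepsilon d-o(d).$$
Let $\varepsilon\to0$. ∎

**Lemma B3.** *Let $\mathcal F$ and $\xi$ be as in Lemma B2(a). Let $B_1,G_1$ be random matrices with dimensions at most $d$, satisfying $\|B_1\|_{op}\le C$ and $\|G_1\|_{op}\le C\sqrt d$. Independently, let $g\sim N(0,I)$, and let $b$ be either $N(0,\eta^2I/d)$ or uniform on the sphere of radius $\eta$. With independent standard Gaussian noises, put*
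$$x=(Ag,\ \sqrt\gamma B_1^Tg+e),\qquad \tilde y=(Zb+\epsilon,\ \sqrt\gamma G_1b+e').$$
*Then $\mathrm{mmse}(g^Tb|\mathcal F,\xi,x,\tilde y)\ge q^\bullet_{n+\lceil\varepsilon d\rceil}-C\gamma-o(1)$.*

*Proof.* Given $\vartheta=(Z,B_1,G_1)$, the vector $x$ is Gaussian with covariance bounded above and below. So, for a small constant $c$, the pair $(x,\tilde y)$ has the law of $u+cw$, where $w$ is an independent standard Gaussian vector. We may arrange that $u$ retains a Gaussian component with covariance at least $c^2I$. Then $\mathsf I(u;\vartheta|\mathcal F,\xi)=O(d)$.

Let $\mathcal D_j$ consist of $\mathcal F$, $\xi$ and $j$ conditionally independent copies of $u$. For some $j\le\sqrt d$,
$$q(\mathcal D_j)-q(\mathcal D_{j+1})=o(1). \tag{16}$$
These copies and $\xi$ are jointly negligible.

Let $L$ be optimal for $\mathcal D_j$. Put $\varrho=g^T\{b-Z^+L(Zb+\epsilon)\}$ and $f=E(\varrho|\mathcal D_j,x,\tilde y)$. The difference $g^Tb-\varrho$ is observable, so the mmse is at least $q(\mathcal D_j)-Ef^2$. By Lemma B2(a), it remains to show that $Ef^2\le C\gamma+o(1)$.

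Let $\tilde f(u)=E_wf(u+cw)$, and let $D$ be its matrix of mixed derivatives in the $x$ and $\tilde y$ coordinates. Bessel's inequality for Hermite coefficients gives $E\|D\|^2\le CEf^2$.

We have $E\{b\,\varphi(b)\}=E\{\mathsf t(b)\nabla\varphi(b)\}$, where $\mathsf t=\eta^2I/d$ in the Gaussian case and $\mathsf t=(\eta^2I-bb^T)/(d-1)$ on the sphere. Integrating by parts in $g$, and then in $b$ and $\epsilon$, gives $Ef^2=Ef\varrho=E\langle D,\mathcal N\rangle$, where
$$\mathcal N=\begin{pmatrix}A\\ \sqrt\gamma B_1^T\end{pmatrix}\Big\{(I-Z^+LZ)\,\mathsf t(b)\,(Z^T,\ \sqrt\gamma G_1^T)-(Z^+L,\ 0)\Big\}.$$
Recall that $\|L\|^2\le Cd$ and that $b$ is independent of $(L,Z)$. So $\mathcal N$ is within $C(\sqrt\gamma+d^{-1/2})$, in $L^2$, of the matrix whose only nonzero block is
$$\mathcal N_0=A\{\eta^2d^{-1}(I-Z^+LZ)Z^T-Z^+L\}=-\tfrac12\sqrt n\,\nabla_LQ(L,Z).$$
The Hessian of $Q$ is at most $C/d$. A gradient step from $L$, together with (16), therefore shows that $E\|E(\mathcal N_0|\mathcal D_j,u)\|^2=o(1)$. Since $D$ is a function of $(\mathcal D_j,u)$,
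$$Ef^2\le C(Ef^2)^{1/2}\{\sqrt\gamma+o(1)\}.\qquad∎$$

**Lemma B4.** *Let $T$ be a square-integrable random vector with mean $\bar T$. Let $0<\alpha<1$ and $Y=\alpha T+\sqrt\alpha W$, with $W$ independent and standard Gaussian. Put $\psi(y)=\log E\exp(\langle y,T\rangle-\alpha\|T\|^2/2)$. Let $\mathrm{prox}(y)$ minimize $\psi(x)+\|x-y\|^2/(2\alpha^2)$, and set*
$$m_\alpha(y)=\alpha^{-2}\{y-\mathrm{prox}(y)\}=\nabla\psi\{\mathrm{prox}(y)\}.$$
*Then $m_\alpha$ is $\alpha^{-2}$-Lipschitz, and*
$$E\|m_\alpha(Y)-\bar T\|^2\le4E\|E(T|Y)-\bar T\|^2+2\alpha\|\bar T\|^2 .$$

*Proof.* The minimum value $\psi_\alpha$ is the Moreau envelope of the convex function $\psi$, and $m_\alpha=\nabla\psi_\alpha$. This gives the Lipschitz bound.

The density $p$ of $Y$ is proportional to $\exp\{\psi(y)-\|y\|^2/(2\alpha)\}$. Gibbs' inequality gives $E\log p(Y-\alpha^2\bar T)\le E\log p(Y)$. Trying $x=Y-\alpha^2\bar T$ in the minimization therefore yields
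$$E\psi_\alpha(Y)\le E\psi(Y)-\tfrac12\alpha^2(1-\alpha)\|\bar T\|^2 .$$
Convexity gives $\psi_\alpha\ge\psi+\frac12\alpha^2(\|m_\alpha-\nabla\psi\|^2-\|\nabla\psi\|^2)$. Since $\nabla\psi(Y)=E(T|Y)$, these inequalities imply
$$E\|m_\alpha(Y)-E(T|Y)\|^2\le E\|E(T|Y)-\bar T\|^2+\alpha\|\bar T\|^2 .$$
The triangle inequality finishes the proof. ∎

In Lemmas B5, B6 and B8, the array is $\Lambda$-regular and has at most $4n$ rows. With $A_*$ as in (10) and $\kappa\in(0,1)$ fixed, put
$$\bar A=E(A_*|\mathcal F),\qquad\Delta=A_*-\bar A,\qquad C_0=E(\Delta\Delta^T|\mathcal F),$$
$$N_\kappa=\mathrm{diag}\{\kappa I,(1+\kappa)I_k\},\qquad J=\bar A^T(C_0+N_\kappa)^{-1}\bar A .$$
Constants in Lemmas B5 and B6 may depend on $\kappa$. We also use the Stein kernels
$$\mathsf t_1(x)=e^{V(x)}\int_x^\infty u\,d\mu(u),\qquad \mathsf t_2(x)=e^{V(x)}\int_x^\infty(\mathsf t_1-1)\,d\mu .$$
They are bounded by Condition A, and satisfy $Ez\varphi=E\mathsf t_1\varphi'$ and $E(\mathsf t_1-1)\varphi=E\mathsf t_2\varphi'$. The bound $\mathrm{Var}\,\varphi\le E\,\mathsf t_1(\varphi')^2$ (Klaassen, 1985) gives a dimension-free Poincaré inequality for products of $\mu$ and $N(0,1)$.

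**Lemma B5.** *Let $z$ be a new row of any type, with label $m$. Let $w\sim N(0,N_\kappa)$ and $g\sim N(0,I)$ be independent. Then*
$$H(A_*z+w|m,\mathcal F)=H(\bar Az+C_0^{1/2}g+w|m,\mathcal F)+o(d).$$

*Proof.* If there is a label, append it to the output. This appends $\sqrt sI$ to $A_*$ and zeros to $\Delta$, so we may drop the conditioning on $m$. For Gaussian rows, take $\mathsf t_1=1$ and $\mathsf t_2=0$.

Put $A_t=\bar A+\sqrt t\Delta$ and $y_t=A_tz+\sqrt{1-t}\,C_0^{1/2}g+w$. Let $f$ be minus the gradient of the log density of $y_t$ given $\mathcal F$, so that $E\|f\|^2\le Cd$. Split off part of the noise by writing $y_t=u+\sqrt{\kappa/2}\,w'$, and let $\tilde f(u)=E_{w'}f(y_t)$. Bessel's inequality gives
$$E\|\nabla\tilde f\|^2+E\|\nabla^2\tilde f\|^2\le Cd.$$

Let $\delta_j$ and $a_j$ be the columns of $\Delta$ and $A_t$. Start from $\frac d{dt}H(y_t|\mathcal F)=E\langle f,\dot y_t\rangle$, and integrate by parts in $g$ and the $z_j$:
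$$2\frac{d}{dt}H(y_t|\mathcal F)=t^{-1/2}E\big\langle\nabla\tilde f,\Delta\,\mathrm{diag}\{\mathsf t_1(z_j)\}\bar A^T\big\rangle+E\langle\nabla\tilde f,\Delta\Delta^T-C_0\rangle+E\langle\nabla^2\tilde f,\Theta\rangle,$$
where $\Theta=\sum_j\mathsf t_2(z_j)\,\delta_j\otimes\delta_j\otimes a_j$. The variable $\xi=(u,z)$ carries information $O(d)$ about $A_*$. Conditioning on $(\mathcal F,\xi)$ and using Lemma B2(b) shows that the first two expectations are $o(d)$.

For the third, let primes denote a conditionally independent copy given $(\mathcal F,\xi)$, and put $K=\Delta^T\Delta'$. Then
$$E\|E(\Theta|\mathcal F,\xi)\|^2\le CE\sum_{j,l}K_{jl}^2|a_j^Ta_l'|\le C\sqrt d\,\Big(E\sum_{j,l}K_{jl}^4\Big)^{1/2}.$$
Fix $\varepsilon>0$. Let $K^\#$ record the signs of the entries of $K$ that exceed $\varepsilon$ in absolute value, with zeros elsewhere. There are at most $Cd/\varepsilon^2$ such entries, so $K^\#$ has Shannon entropy $O(d\log d)$. Thus $\xi'=(\xi,\Delta',K^\#)$ is negligible. By Lemma B2(b),
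$$\varepsilon E\|K^\#\|^2\le E\langle K^\#,K\rangle=E\langle K^\#,E(\Delta|\mathcal F,\xi')^T\Delta'\rangle=o(d).$$
Hence $E\sum K_{jl}^4\le C\varepsilon^2d+o(d)$ for every $\varepsilon$, and the third expectation is $o(d)$. The bounds are uniform in $t$. Integrate over $(0,1)$. ∎

**Lemma B6.** *For every $\delta>0$, there is a matrix $\tilde J(\omega)$, with $0\preceq\tilde J\preceq CI$, that has the following properties.*

*(i) It is a $C_\delta d^{-1/2}$-Lipschitz function of a vector $\omega$ of independent coordinates, each of law $\mu$ or $N(0,1)$.*

*(ii) Its law is invariant under conjugation by signed permutations.*

*(iii) $E\|\tilde J-J\|^2\le\delta d$ for large $d$.*

*Proof.* Apply Lemma B4 conditionally on $\mathcal F$ to $\sqrt d\,T$. The extra observation carries information at most $C\alpha d^2$. By Lemma B2(b) and a diagonal argument,
$$\lim_{\alpha\to0}\limsup_{d}\,d^{-1}E\|m_\alpha/\sqrt d-E(T|\mathcal F)\|^2=0.$$
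Note that $m_\alpha/\sqrt d$ is the mean of $T$ under a tilted posterior. The formula for $J$ is Lipschitz on the set of such means. Evaluating it at $m_\alpha/\sqrt d$ gives a matrix $J_\alpha$ that approximates $J$ as closely as required.

Let $\omega$ list $Z$, $\sqrt dB/\eta$ and all noises, including that of Lemma B4. Put $U=Z(Z^TZ)^{-1/2}$. For the norm-bounding event, require that the singular values of $Z/\sqrt n$ lie in $[c,C]$, that $\|B\|_{op}\le C$, and that the rows of $U$ corresponding to $Z_0$ form a matrix with smallest singular value at least $c$. The last condition depends only on $P$.

Write $Z=U\Gamma$. By the Blaschke-Petkantschin formula, the posterior density of $(\Gamma,B)$ is proportional to
$$|\det\Gamma|^{N-d}\,p(U\Gamma,B,M,Y),$$
where $p$ is the joint density and $N$ is the number of rows. Its domain does not depend on the data.

Take $\omega,\omega'$ in the norm-bounding event, with $\|\omega\|,\|\omega'\|\le Cd$. Then
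$$\sqrt d\|U-U'\|+\|M-M'\|+\|Y-Y'\|\le C\|\omega-\omega'\|.$$
Since $|V'(x)|\le C(1+|x|)$, the two log densities differ by at most $Cd\|\omega-\omega'\|$ on their common domain. At fixed $(\Gamma,B)$, the values of $\sqrt d\,T$ differ by at most $C\|\omega-\omega'\|$. Hence the two functions $\psi$ differ by at most $Cd\|\omega-\omega'\|$ on a ball of radius $Cd$ containing both proximal points. Strong convexity of the proximal objective gives
$$\|J_\alpha(\omega)-J_\alpha(\omega')\|^2\le C_\alpha\|\omega-\omega'\| .$$

On a maximal $\varepsilon d$-separated subset of this set of $\omega$, $J_\alpha$ is therefore $C_\alpha(\varepsilon d)^{-1/2}$-Lipschitz. Extend it by Kirszbraun's theorem, and project onto $\{0\preceq J\preceq CI\}$. The extension differs from $J_\alpha$ by at most $C_\alpha\sqrt{\varepsilon d}$ on the set, which has probability $1-o(1)$. Choose $\varepsilon$ small.

Finally, a signed permutation $\Pi$ acts by $Z\mapsto Z\Pi$, $M\mapsto M\Pi$ and $B\mapsto\Pi^TB$. This is a law-preserving isometry of $\omega$, and it sends $J$ to $\Pi^TJ\Pi$. Averaging the extension equivariantly over $\Pi$ gives (ii), and preserves (i) and (iii). ∎

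For rotationally invariant matrices, the next identity is a form of the replica prediction of Takeda et al. (2006). Cases were proved by Barbier et al. (2018) and Li et al. (2022). The matrix $S$ in the proof is the self-energy of adaptive TAP theory (Opper and Winther, 2001). The use of Hamilton-Jacobi equations for such limits follows Mourrat (2021).

**Lemma B7.** *Let $z$ have i.i.d. entries of law $\mu$, and let $f(K)=\mathsf I(z;K^{1/2}z+w)$, with $w\sim N(0,I)$. If $0\preceq J\preceq C_1I$ satisfies (i) and (ii) of Lemma B6, then*
$$Ef(J)=\min_{0\le s\le\mathcal I}\Big\{\tfrac12E\log\det\Big(I+\frac J{1+s}\Big)+d\theta(s)\Big\}+o(d).$$

*Proof.* Let $\mathsf C$ be the posterior covariance of $z$ given $y=K^{1/2}z+w$. Let $\mathsf E=\mathsf E(K)$ be its mean for fixed $K$. The standard derivative formulas (Payaró and Palomar, 2009) are
$$\nabla f=\mathsf E/2,\qquad D\mathsf E[F]=-E(\mathsf CF\mathsf C).$$
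In particular, $f$ is concave. The linear estimation and van Trees bounds show that $S(K)=\mathsf E^{-1}-K$ satisfies $I\preceq S\preceq\mathcal I\,I$. With $\tilde{\mathsf C}=\mathsf C-\mathsf E$,
$$DS[F]=\mathsf E^{-1}E(\tilde{\mathsf C}F\tilde{\mathsf C})\mathsf E^{-1}. \tag{17}$$

*Step 1: $S$ is asymptotically scalar.* Take $K=tJ+aI$, with $t\in[0,1]$ and $a\in[0,a_0]$. Constants may depend on $a_0$, $C_1$ and the Lipschitz constant in (i). Let $\mathsf C'$ be an independent copy of $\mathsf C$ given $J$, and put $\zeta=\mathrm{tr}(\mathsf C'\tilde{\mathsf C})$.

The squared Hilbert-Schmidt norm of (17) is at most
$$C\|E(\tilde{\mathsf C}\otimes\tilde{\mathsf C}|J)\|^2=CE\big[\{\mathrm{tr}(\tilde{\mathsf C}'\tilde{\mathsf C})\}^2\big|J\big]\le CE(\zeta^2|J).$$
So the Poincaré inequality in $\omega$ gives
$$E\|S-ES\|^2\le Cd^{-1}E\zeta^2. \tag{18}$$
For $F\succeq0$, we have $0\le\mathrm{tr}(F\mathsf C)\le E(z^TFz|y)$. This gives $E\zeta^4\le Cd^4$. To show that (18) integrates over $a$ to $o(d)$, it therefore suffices to prove $\int_0^{a_0}E|\zeta|\,da=o(d)$.

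Split $\mathsf C'=F+F'$, where $F$ contains the eigenvalues that are at most $h$. Since $\mathsf E\preceq I$,
$$E|\mathrm{tr}(F'\tilde{\mathsf C})|\le2E\,\mathrm{tr}\,F'\le2h^{-1}E\,\mathrm{tr}\,\mathsf C^2 .$$
The integral over $a$ is at most $2d/h$, because $E\,\mathrm{tr}\,\mathsf C^2=-\partial_aE\,\mathrm{tr}\,\mathsf E$.

Now condition on $(J,F)$. With $\bar z=E(z|y)$, write $\mathrm{tr}(F\mathsf C)=E(z^TFz|y)-\bar z^TF\bar z$. The first term has variance at most $Ch^2d$.

For the second, apply Lemma B4 to $z$ given $y$. The dependence on $y$ only shifts the argument of $\psi$ by $K^{1/2}y$ and adds a constant. So $m_\alpha$ is a $C_\alpha$-Lipschitz function of $(z,w,W)$, and Poincaré's inequality gives $\mathrm{Var}(m_\alpha^TFm_\alpha)\le C_\alpha h^2d$. Moreover,
$$E\|m_\alpha-\bar z\|^2\le4E\,\mathrm{tr}\{\mathsf E(K)-\mathsf E(K+\alpha I)\}+2\alpha d,$$
whose integral over $a$ is at most $C\alpha d$. Altogether,
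$$\limsup d^{-1}\int_0^{a_0}E|\zeta|\,da\le2/h+Ch\sqrt\alpha .$$
Let $\alpha\to0$ and then $h\to\infty$. The bounds are uniform in $t$. Finally, $ES$ is a multiple of $I$, by (ii) and the symmetry of $\mu$.

*Step 2: identification of the limit.* Pass to a subsequence along which the mean spectral law of $J$ converges to some $\pi$, and $d^{-1}Ef(tJ+aI)$ converges locally uniformly to a concave Lipschitz function $\phi(t,a)$. Gradients of concave functions converge almost everywhere. By Step 1, at almost every $(t,a)$ there is $u\ge1$ such that
$$\partial_t\phi=\frac12\int\frac{x\,d\pi(x)}{tx+u},\qquad\partial_a\phi=\frac12\int\frac{d\pi(x)}{tx+u}. \tag{19}$$
Also, $\phi(0,a)=i_\mu(a)$.

By the envelope theorem, the concave Lipschitz function
$$\phi^*(t,a)=\min_{0\le s\le\mathcal I}\Big\{\frac12\int\log\Big(1+\frac{tx+a}{1+s}\Big)d\pi(x)+\theta(s)\Big\}$$
also satisfies (19) almost everywhere, with some $u^*\ge1$.

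It has the same initial value. Indeed, $\phi^*(0,a)\ge i_\mu(a)$ by the definition of $\theta$. In dimension one, $2i_\mu'(a)=1/\{a+S(a)\}$, and $S$ is nondecreasing by (17). So, for $s=S(a)-1$, the supremum defining $\theta(s)$ is attained at $a$. This gives equality.

We finish with the classical uniqueness argument for semiconcave solutions. By (19), $D=\phi-\phi^*$ satisfies $\partial_tD=v\,\partial_aD$. Here $v\in[0,C_1]$ is the mean of $x$ under the probability measure proportional to
$$\frac{d\pi(x)}{(tx+u)(tx+u^*)}.$$
Concavity makes $u$ and $u^*$ nondecreasing in $a$. Increasing either one multiplies this measure by a nondecreasing function of $x$, so $v$ is nondecreasing in $a$. For $a_1>C_1$, integration by parts now gives
$$\frac d{dt}\int_0^{a_1-C_1t}|D(t,a)|\,da\le0 .$$
Hence $D=0$. Evaluate at $(t,a)=(1,0)$. ∎

**Lemma B8.** *Let $\mathcal H^{+\mu}$ and $\mathcal H^{+s}$ be the entropies after appending a row of gain one and the indicated type. For fixed $\Lambda$, uniformly over $\Lambda$-regular arrays,*
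$$\mathcal H^{+\mu}=\min_{0\le s\le\mathcal I}\{\mathcal H^{+s}+d\theta(s)\}+o(d).$$

*Proof.* It suffices to consider an arbitrary sequence of regular arrays. By (8), we need only compare $H(\chi|m,\mathcal F)$ across types. An $\mathcal F$-measurable linear change of coordinates replaces $\chi$ by $A_*z+(0,e)$, and changes all these entropies by the same amount.

Given $(A_*,m)$, this vector has Fisher information at most $Cd$. By convexity of Fisher information and de Bruijn's identity, adding $N(0,\kappa I)$ noise changes its entropy by at most $C\kappa d$, with $C$ independent of $\kappa$.

Now apply Lemma B5. Up to a common term and $o(d)$, the entropies become $Ef(J)$ for type $\mu$, and $\frac12E\log\det\{I+J/(1+s)\}$ for type $s$. Both functions of $J$ are $\sqrt d$-Lipschitz. Lemmas B6 and B7 therefore give the identity with error $O(\kappa d)+o(d)$. Let $\kappa\to0$. ∎

**Lemma B9.** *(a) If $\rho'<\rho$, then $\Phi(\rho',s)-\Phi(\rho,s)$ is strictly increasing in $s$.*

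*(b) $\Phi(\rho,s)\le Cs^2/\rho$, with $C$ an absolute constant.*

*(c) $\Phi(\rho,s)\to0$ as $\rho\to1$.*

*Proof.* In the Gaussian model, the I-MMSE identity gives
$$2\,\partial_s\mathsf I(P;M)=\frac{nd}{1+s}-\mathrm{mmse}(Z|P,M). \tag{20}$$

(a) Restrict $s$ to a bounded interval, and let $\Delta=Z-E(Z|P,M)$. The matrix $U^TZ$ has density proportional to $|\det x|^{n-d}e^{-\|x\|^2/2}$, whose Fisher information is $O(d^2)$. The van Trees inequality gives $E\|\Delta\|^2\ge cd^2$.

Append rows $Z_1$ with labels $M_1$, bringing the aspect ratio to $\rho'$. The matrix $K=Z_1Z^+$ is observable, and so is
$$F=K^T\{M_1-\sqrt s\,K\,E(Z|P,M)\}=K^T(\sqrt s\,K\Delta+W_1).$$
We have $E\|F\|^2\le Cd^2$ and $E\langle\Delta,F\rangle=\sqrt s\,E\|K\Delta\|^2\ge c\sqrt s\,d^2$, with constants depending on $\rho'$. So the mmse per entry of $Z$ drops by at least $cs$. By exchangeability, the new value is the mmse per entry of the larger design. Divide (20) by the number of entries and integrate.

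(b) Use the notation of the proof of Proposition 2, and condition on $\|\Gamma\|_{op}\le3$. Concentration on the orthogonal group (Anderson et al., 2010) gives $Ee^{\langle F,\Gamma\rangle}\le e^{C\|F\|^2/d}$ for every fixed $F$. The entropy variational formula then yields
$$E\|E(\Gamma|M_0)\|^2\le Cd^{-1}\,\mathsf I(\Gamma;M_0)\le Csn .$$
The right side of (20) is at most $nE\|E(\Gamma|M_0)\|^2$. Integrate in $s$ and divide by $nd$.

(c) As $\rho\to1$, the law of $|\mathbf m|$ converges to that of $\sqrt{1+s}\,|\mathbf c|$. The supports and densities are uniformly bounded, so the logarithmic energies converge. Thus (3) tends to zero. ∎
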